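\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myrmk}{Remark}
\newtheorem{myprop}{Proposition}
\newcommand{\R}{{\cal R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\begin{center}
{\Large {\bf On the Generality of Substochastic Inverse Eigenvalue Problems with Distinct Positive Eigenvalues}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract:} We study the substochastic inverse eigenvalue problem (SstIEP) with eigenvector constraints, which Liu, Yao and Zhang introduced for real and distinct eigenvalues as a special case of the minimal phase-type representation problem. We ask how special this case is, and show that it contains the whole problem. Whether a generating function with arbitrary complex or repeated poles has a representation of a given order is equivalent to one explicit SstIEP of quadratic size, whose eigenvalues are distinct, positive and independent of the function. Using this embedding, we prove that the affine sections of the solvability regions of such spectra are exactly the compact semialgebraic sets. Solvability is complete for the existential theory of the reals even when the eigenvalues lie in any prescribed subinterval of $(0,1)$, and the same holds in continuous time. We also show that the least-squares formulation can have doubly exponentially small positive optimal values, and many non-global local minimizers.

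\section{Introduction}

A discrete phase-type distribution is the law of the absorption time of a finite Markov chain. The initial distribution and the transition matrix among the transient states form a representation of it, and the number of transient states is the order of the representation. Finding the least order is a long-standing problem in applied probability and, under the name of minimal positive realization, in control theory, see \cite{CM}. In general the generating function has complex and repeated poles. Moreover, the least order may exceed the degree, in which case part of the spectrum is unknown.

Liu, Yao and Zhang \cite{LYZ} isolate a case free of these complications: the poles are real and distinct, and the order sought equals their number. They formulate it as a {\sf substochastic inverse eigenvalue problem (SstIEP)} with eigenvector constraints, whose data are a spectrum $\lambda$ and a vector $\beta$ of normalized residues, and they treat it by alternating minimization ({\bf AM}). Their method is extended to Jordan forms and continuous time in \cite{LYZ2}. When the eigenvalues are also positive, the known results suggest a simple theory. The spectrum is realized by a diagonal matrix, so the NP-hardness of realizing a real spectrum \cite{BC} plays no role. The vectors $\beta$ admitting a triangular solution form a simplex \cite{BHST,Cu}. For three eigenvalues, solvability is described by inequalities that are linear in $\beta$ \cite{BFAD}.

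In this paper we ask: {\it how much of the general representation problem is lost by assuming that the eigenvalues are known, distinct and positive?} And, for such a spectrum, {\it what can the set of solvable $\beta$ look like?}

Nothing is lost. Every instance of the general problem embeds in an SstIEP with distinct positive eigenvalues, and a representation is recovered from a principal submatrix of any solution (Theorem \ref{thm-embed}). Every compact semialgebraic set is an affine section of the set of solvable $\beta$ for some such spectrum (Theorem \ref{thm-section}). Theorems \ref{thm-hard} and \ref{thm-op} give the consequences for complexity and for the {\bf AM} method.

The closest earlier result is due to Z.~Liu \cite{ZL}, who proves that discrete-time minimal positive realization is complete for the existential theory of the reals, already for scalar functions and order equal to the degree. The hard instances there have a constant numerator and always have nonreal poles. With a constant numerator and positive poles, the problem is trivial. Our embedding carries this hardness over to distinct positive rational poles in an arbitrarily short interval, and to generalized hyperexponential distributions in continuous time.

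The approach has three steps. We place $m$ eigenvalues near zero and all the others near one positive value, so that at most $m$ diagonal entries of a solution can vanish. We then use one vanishing probability to confine all short trajectories to these $m$ states. Finally, we show that long detours through the other states can give any small $m$-by-$m$ block the prescribed real spectrum, without changing the short trajectories. The trace inequality in the first step is the one underlying \cite{LL}, and zeros of the impulse response are used to bound the order in \cite{BF,NM}.

Vectors are rows throughout. We write $e_i$ for the $i$th unit vector, $\one$ for the all-ones vector, $P_{(i)}$ for the $i$th row of $P$, and $\|\cdot\|$ for the largest absolute entry. Inequalities are entrywise. A square matrix is {\it unit Hessenberg} if it has ones on the superdiagonal and zeros above it. The class $\ER$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP, see \cite{SCM}.

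Section \ref{formulation} states the two problems. Section \ref{embedding} constructs the embedding, and Section \ref{region} applies it to the solvability region. Section \ref{computation} gives the computational consequences, and Section \ref{conc} concludes.

\section{Problem Formulation}\label{formulation}

Let $\lambda,\beta\in\R^n$ satisfy
\begin{align}
&1>\lambda_1>\lambda_2>\cdots>\lambda_n>0;\label{lam}\\
&\beta\one^\top=1,\quad \beta_i\neq0\ \ (1\le i\le n).\label{bet}
\end{align}
The SstIEP of \cite{LYZ} asks for $A,P\in\R^{n\times n}$ with
\[
{\bf (P1):}\quad PA=\diag(\lambda)P,\quad P\one^\top=\one^\top,\quad \beta P\ge0,\quad A\ge0,\quad A\one^\top\le\one^\top .
\]
A {\it generating function} is a rational function $f(z)=\sum_{k\ge0}f_kz^{k+1}$ with $f_k\ge0$ and $\sum_kf_k=1$. A {\it representation of order} $\ell$ of $f$ consists of a probability vector $\alpha\in\R^\ell$ and a matrix $A\ge0$ such that $A\one^\top\le\one^\top$, $A^k\to0$, and $f_k=\alpha A^k(I-A)\one^\top$ for all $k$.

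The next lemma is essentially Remark 2 of \cite{LYZ}. Let $\phi_1,\ldots,\phi_n$ be the Lagrange polynomials of the nodes $\lambda_1,\ldots,\lambda_n$.

\begin{mylem}\label{lem-equiv}
Assume \eqref{lam}--\eqref{bet} and let $A\in\R^{n\times n}$. Some $P$ satisfies the first three constraints of {\bf (P1)} if and only if some probability vector $\alpha$ satisfies
\begin{equation}\label{tail}
\alpha A^k\one^\top=\sum_{i=1}^n\beta_i\lambda_i^k\quad\mbox{for all }k\ge0 .
\end{equation}
In that case $A$ has spectrum $\lambda$.
\end{mylem}

\noindent{\it Proof}: Given $P$, take $\alpha=\beta P$. Given $\alpha$, every $\lambda_i$ is a pole of $\alpha(zI-A)^{-1}\one^\top$, so $A$ has spectrum $\lambda$. Then $P_{(i)}=\alpha\phi_i(A)/\beta_i$ works, because $\phi_i(A)(A-\lambda_iI)=0$, $\alpha\phi_i(A)\one^\top=\beta_i$ and $\sum_i\phi_i=1$. \hfill$\Box$\\

Thus {\bf (P1)} is solvable exactly when
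\[
f_{\lambda,\beta}(z)=\sum_{i=1}^n\frac{\beta_i(1-\lambda_i)z}{1-\lambda_iz}
\]
has a representation of order $n$. Define the {\it solvability region} ${\cal B}(\lambda)$ to be the set of $\beta\in\R^n$ for which \eqref{tail} holds with a probability vector $\alpha$ and a matrix $A\ge0$ of spectrum $\lambda$ with $A\one^\top\le\one^\top$. Under \eqref{bet}, membership in ${\cal B}(\lambda)$ means that {\bf (P1)} is solvable. The pairs $(\alpha,A)$ form a compact semialgebraic set and $\beta_i=\alpha\phi_i(A)\one^\top$, so ${\cal B}(\lambda)$ is compact and semialgebraic.\\

\noindent{\bf Problem A}: {\it Can the existence of a representation of a given order, for an arbitrary generating function, be expressed as an instance of {\bf (P1)} satisfying \eqref{lam}--\eqref{bet}}?\\[0.05in]
{\bf Problem B}: {\it Which sets are affine sections of the regions ${\cal B}(\lambda)$}?\\

It is convenient to drop the normalization. A {\it triple of order} $m$ is $(\alpha,B,c)$, where $\alpha,c\in\R^m$ and $B\in\R^{m\times m}$ are nonnegative. Its {\it terms} are $\alpha B^kc^\top$ $(k\ge0)$, and it {\it realizes} the function $\alpha(zI-B)^{-1}c^\top$. A {\it route} with $k$ steps is a sequence of states $v_0,\ldots,v_k$ whose weight $\alpha_{v_0}b_{v_0v_1}\cdots b_{v_{k-1}v_k}c_{v_k}$ is positive. The $k$th term is the total weight of these routes. Deleting the states that lie on no route, or adding isolated states, does not change the terms. The following fact is standard.

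\begin{mylem}\label{lem-norm}
If the terms $f_k$ of a triple of order at most $\ell$ sum to one, then $\sum_kf_kz^{k+1}$ has a representation of order $\ell$.
\end{mylem}

\noindent{\it Proof}: Delete the states on no route. Then $u^\top=\sum_kB^kc^\top$ is finite and positive. Put $U=\diag(u)$ and $A=U^{-1}BU$. We have $(I-A)\one^\top=U^{-1}c^\top\ge0$ and $A^k\one^\top\to0$, so $(\alpha U,A)$ is a representation. Add isolated states if needed. \hfill$\Box$

\section{Embedding Approach}\label{embedding}

Fix rationals $0\le a<b\le1$, and put $\omega=(b-a)/2$ and $z_*=(1-a)/\omega\ge2$. The eigenvalues will lie in $(a,b)$. All the theorems except Theorem \ref{thm-hard} use $a=0$ and $b=1$. Let $m\ge1$ and $K\ge K_0$, where $K_0$ is a sufficiently large constant depending only on $a,b$. Set
\[
N=mK+2,\qquad n=N+K,\qquad s=N-m,\qquad \eta=2^{-n},\qquad \varepsilon=2^{-n^3}.
\]

\noindent{\bf Step-a (the spectrum):} Define
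\begin{equation}\label{mu}
\mu_i=\frac{\varepsilon}{i}+
\begin{cases}1+(s-1)\eta,& i=1,\\ 1-\eta,& 2\le i\le n-m,\\ 0,& n-m<i\le n,\end{cases}
\qquad\lambda_i=a+\omega\mu_i ,
\end{equation}
and $q(z)=\prod_i(z-\mu_i)$. Then \eqref{lam} holds and $a<\lambda_i<b$.\\

\noindent{\bf Step-b (the vector $\beta$):} For $h=(h_0,\ldots,h_{K-1})\in\R^K$, let $\widetilde p_h$ be the polynomial part of $q(z)\sum_{k<K}\varepsilon^{k+2}h_kz^{-k-1}$. Put
\[
p_h(z)=1+z+\cdots+z^{N-1}+\widetilde p_h(z)-\widetilde p_h(z_*).
\]
Since $n=N+K$, the function $H_h=p_h/q$ satisfies, as $z\to\infty$,
\begin{equation}\label{H}
H_h(z)=\sum_{i=1}^n\frac{\rho_i}{z-\mu_i}=\sum_{k<K}\frac{\varepsilon^{k+2}h_k}{z^{k+1}}+O(z^{-K-1}),\qquad \rho_i=\frac{p_h(\mu_i)}{q'(\mu_i)} .
\end{equation}
The number $\kappa=H_h(z_*)$ is positive and independent of $h$. Define
\begin{equation}\label{betah}
\beta_i(h)=\frac{\rho_i}{\kappa(z_*-\mu_i)} .
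\end{equation}
Then $\beta(h)\one^\top=1$, and $h\mapsto\beta(h)$ is affine and injective. This map and $\lambda$ are rational, and are computable in time polynomial in $n$.\\

Call a number, matrix or polynomial {\it negligible} if its entries or coefficients are at most $2^{Cn^2}\varepsilon$ in absolute value, where $C$ depends only on $a,b$. Only finitely many constants $C$ occur below, and $K_0$ is chosen after them. If a matrix $M$ of order at most $n$ has bounded entries, a negligible change of $M$ changes $\det(zI-M)$ and $\adj(zI-M)$ negligibly, as one sees by expanding the determinants.

Call $h$ {\it admissible} if $0\le h_k\le m^{k+1}$ for all $k$. Then $p_h-p_0$ is negligible, where $p_0=1+z+\cdots+z^{N-1}$. As $p_0(\mu_i)\ge1$,
\begin{equation}\label{nonzero}
p_h(\mu_i)\ge1/2\ \mbox{ for all $i$, so $\beta(h)$ satisfies \eqref{bet}.}
\end{equation}

We first need a matrix whose last row can be adjusted in every direction. Let
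\[
T=\{1,\,K+1,\,\ldots,\,(m-1)K+1\}.
\]
Let $J$ be the $N$-by-$N$ upper bidiagonal matrix with unit superdiagonal, whose diagonal entries are $d_j=0$ for $j\in T$ and $d_j=1$ otherwise. Recall that the leading principal minors $\chi_j$ of $zI-M$, for a unit Hessenberg matrix $M$, satisfy
\begin{equation}\label{rec}
\chi_0=1,\qquad \chi_j=z\chi_{j-1}-\sum_{i\le j}M_{ji}\chi_{i-1}.
\end{equation}

\begin{mylem}\label{lem-base}
There is a nonnegative unit Hessenberg matrix $M_0$, with row sums at most $3$, such that its first $N-2$ rows are those of $J$, every entry of its last row is at least $2^{-n^2}$, and its characteristic polynomial is
\[
q_0(z)=z^m\big(z-1-(s-1)\eta\big)(z-1+\eta)^{s-1}.
\]
\end{mylem}

\noindent{\it Proof}: Put $\psi_i=\prod_{j\le i}(z-d_j)$, so that $\psi_N=z^m(z-1)^s$. The binomial theorem gives
\[
\psi_N-q_0=\sum_{j=0}^{s-2}\pi_j\,z^m(z-1)^j,\qquad \pi_j=(s-1-j)\binom sj\eta^{s-j}\in[\eta^s,(s\eta)^2].
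\]
For $0\le j\le s-2$, let $i+1$ be the $(j+1)$st state outside $T$. Then $\psi_i=z^k(z-1)^j$ with $1\le k\le m$, and $z^m(z-1)^j=z^{m-k}\psi_i$. Expand this using $z\psi_l=\psi_{l+1}+d_{l+1}\psi_l$. The result is a combination of $\psi_1,\ldots,\psi_{N-2}$ with nonnegative integer coefficients of sum at most $2^m$. Since $d_{i+1}=1$, it contains $\psi_i$, and it also contains $\psi_{i+1}$ when $k<m$.

Each state of $T\setminus\{1\}$ directly follows a state outside $T$ for which $k<m$. Hence each of $\psi_1,\ldots,\psi_{N-2}$ occurs for some $j$, and
\[
\psi_N-q_0=\sum_{i=1}^{N-2}\tau_i\psi_i,\qquad \tau_i\ge\eta^s,\qquad \sum_i\tau_i\le2^ms^3\eta^2\le1 .
\]
Let $\theta=\eta^s/2\ge2^{-n^2}$. Form $M_0$ from $J$ by putting $\theta$ in position $(N-1,1)$ and replacing the last row by $(\theta,\tau_1-\theta,\tau_2,\ldots,\tau_{N-2},1)$. By \eqref{rec}, $\chi_j=\psi_j$ for $j\le N-2$ and $\chi_{N-1}=\psi_{N-1}-\theta$. As $\psi_1=z$,
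\[
\chi_N=(z-1)(\psi_{N-1}-\theta)-\theta+\theta z-\sum_i\tau_i\psi_i=q_0 .
\]
This proves the lemma. \hfill$\Box$

\begin{myprop}\label{prop-in}
{\rm (i)} Suppose that $h$ consists of the first $K$ terms of a triple $(\alpha,B,c)$ of order $m$ with entries in $[0,1]$. Then {\bf (P1)} is solvable for $(\lambda,\beta(h))$.

{\rm (ii)} For every admissible $h$, $f_{\lambda,\beta(h)}$ has a representation of order $2n$.
\end{myprop}

The plan for (i) is to place $\varepsilon B$ on the states $T$ of $M_0$, to correct the spectrum with the last row, and to correct the residues with one further row, which is reached only after a delay.\\

\noindent{\it Proof} {\bf of Proposition \ref{prop-in}:} Suppose a triple $(\widehat\alpha,\widehat M,\widehat c)$ realizes $H_h$. Since $1-\lambda_i=\omega(z_*-\mu_i)$, the triple $(\omega\widehat\alpha/\kappa,\ aI+\omega\widehat M,\ \widehat c)$ has terms $\sum_i\beta_i(h)(1-\lambda_i)\lambda_i^k$. In (i), $h$ is admissible. So by Lemmas \ref{lem-equiv}--\ref{lem-norm} and \eqref{nonzero}, it suffices to realize $H_h$ by a triple of order $n$ in (i), and of order at most $2n$ in (ii).

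(i) Let $\chi=(\chi_0,\ldots,\chi_{N-1})$ be the minors of $zI-M_0$. By \eqref{rec}, $(zI-M_0)\chi^\top=q_0e_N^\top$. Therefore $\adj(zI-M_0)e_N^\top=\chi^\top$, and $e_1M_0^k\chi^\top=z^k$ for $k<N$. Consider the linear map
\[
X:\ v\mapsto v\,\adj(zI-M_0)e_N^\top
\]
from $\R^N$ to the polynomials of degree less than $N$. It is invertible, and $X^{-1}(z^k)=e_1M_0^k$ has entries in $[0,3^n]$. In particular $X^{-1}(p_0)\ge\one$. By the Neumann series, a map differing negligibly from $X$ has an inverse differing negligibly from $X^{-1}$.

Write $q=q_1q_2$ with $q_2=\prod_{i=2}^{K+1}(z-\mu_i)$. By \eqref{mu}, $q_1-q_0$ is negligible. Identify the states of the given triple with $T$, extend $\alpha,B,c$ by zeros, and put $M'=M_0+\varepsilon B$. For $v\in\R^N$,
\[
\det(zI-M'-e_N^\top v)=\det(zI-M')-v\,\adj(zI-M')e_N^\top .
\]
The polynomial $\det(zI-M')-q_1$ is negligible and has degree less than $N$. Hence there is a negligible $v$ such that $M=M'+e_N^\top v$ has characteristic polynomial $q_1$. By Lemma \ref{lem-base}, $M\ge0$.

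Put $\widetilde c=e_N+\varepsilon c$, and let $G$ be the function realized by $(\varepsilon\alpha,M,\widetilde c)$. A route that leaves $T$ needs at least $K$ steps to return to $T$ or to reach state $N-1$. So the first $K$ terms of this triple are $\varepsilon^{k+2}h_k$, and \eqref{H} gives $H_h-G=O(z^{-K-1})$. Thus $q(H_h-G)$ is a polynomial of degree less than $N$. It differs negligibly from $p_0$, because $p_h-p_0$ and $qG$ are negligible. Consequently the equation
\[
t\,\adj(zI-M)\widetilde c^{\,\top}=q(H_h-G)
\]
has a solution $t$ differing negligibly from $X^{-1}(p_0)$, and $t\ge\frac12\one$.

Let $J_2$ be upper bidiagonal with unit superdiagonal and diagonal $\mu_2,\ldots,\mu_{K+1}$. Put
\[
\widehat\alpha=(e_1,\varepsilon\alpha),\qquad
\widehat M=\begin{bmatrix}J_2&e_K^\top t\\0&M\end{bmatrix},\qquad
\widehat c=(0,\widetilde c).
\]
This triple has order $n$ and realizes $G+t(zI-M)^{-1}\widetilde c^{\,\top}/q_2=H_h$.

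(ii) Let $\widehat M$ be the matrix built in (i) from the zero triple. It has spectrum $\mu$, and $(e_1,\widehat M,e_n)$ realizes $p_0/q$. Put $g=e_1p_0(\widehat M)^{-1}p_h(\widehat M)$. Comparing residues gives $g(zI-\widehat M)^{-1}e_n^\top=H_h$.

By the block triangular form, $\|\widehat M^k\|\le2^{O(n)}$ for $k\le n$. Also $\det p_0(\widehat M)\ge1$. Cramer's rule therefore shows that $g-e_1$ is negligible. Since $e_1\widehat M^K\ge\frac12\one$, we get $g\widehat M^K\ge0$.

Now add a path of $K$ new states joined by unit weights. Put unit input at the first new state and no input elsewhere, and put output $\varepsilon^{k+2}h_k$ at the $(k+1)$st. Join the last new state to the old states with weights $g\widehat M^K$. The resulting triple has order $n+K$ and terms $g\widehat M^ke_n^\top$, so it realizes $H_h$. \hfill$\Box$\\

The converse needs no bound on $h$. Its hypothesis $A\ge aI$ is just nonnegativity when $a=0$.

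\begin{myprop}\label{prop-out}
Let $h\in\R^K$ with $h_{K-1}=0$. Suppose that $A$ has spectrum $\lambda$, $A\ge aI$, $A\one^\top\le\one^\top$, and \eqref{tail} holds for $\beta(h)$ and a probability vector $\alpha$. Put
\begin{equation}\label{Mc}
M=(A-aI)/\omega,\qquad c^\top=\kappa(z_*I-M)\one^\top ,
\end{equation}
and let $V=\{v:M_{vv}=0\}$. Then $|V|\le m$, and every route of $(\alpha,M,c)$ with fewer than $K$ steps stays in $V$. The restriction of $(\alpha/\varepsilon,M/\varepsilon,c/\varepsilon)$ to $V$ has $h$ as its first $K$ terms.
\end{myprop}

\noindent{\it Proof}: We have $c\ge0$ because $z_*I-M=(I-A)/\omega$. By \eqref{tail}, \eqref{H} and \eqref{betah},
\begin{equation}\label{terms}
\alpha M^kc^\top=\sum_i\rho_i\mu_i^k=\varepsilon^{k+2}h_k\qquad(k<K).
\end{equation}
The off-diagonal entries of $M$ are nonnegative, so \eqref{mu} gives
\begin{equation}\label{trace}
\sum_v(1-M_{vv})^2\le\tr\big((I-M)^2\big)=\sum_i(1-\mu_i)^2<m+1 .
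\end{equation}
Hence $|V|\le m$. A route with fewer than $K$ steps that visits some $v\notin V$ could be lengthened to exactly $K-1$ steps by waiting at $v$. This contradicts $h_{K-1}=0$. The last assertion now follows from \eqref{terms}. \hfill$\Box$\\

A vanishing term can always be arranged by slowing down time.

\begin{mylem}\label{lem-slow}
Let $f$ be a generating function of degree at most $d$. Put $h_{3k+2}=f_k$ and $h_{3k}=h_{3k+1}=0$, and let $K\ge3(\ell+d)$. If $f$ has a representation of order $\ell$, then $h_0,\ldots,h_{K-1}$ are the first terms of a triple of order $3\ell$ with entries in $[0,1]$. Conversely, if they are the first terms of a triple of order at most $3\ell$, then $f$ has a representation of order $\ell$.
\end{mylem}

\noindent{\it Proof}: From a representation $(\alpha,A)$, form the triple
\[
(\alpha,0,0),\qquad\begin{bmatrix}0&I&0\\0&0&I\\A&0&0\end{bmatrix},\qquad\big(0,0,\one(I-A)^\top\big).
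\]
Conversely, let $(\alpha,B,c)$ be given. The difference $\alpha(zI-B)^{-1}c^\top-f(z^{-3})$ has a denominator of degree at most $K$ and is $O(z^{-K-1})$, so it vanishes. Thus the number of steps of every route is $2$ modulo $3$.

Delete the states on no route. Splicing two routes at a common state shows that the position of a state in a route is well defined modulo $3$. This divides the states into classes $V_0,V_1,V_2$, and some $V_j$ has at most $\ell$ elements. The restriction of $(\alpha B^j,\,B^3,\,c(B^\top)^{2-j})$ to $V_j$ has terms $f_k$. Apply Lemma \ref{lem-norm}. \hfill$\Box$\\

We can now answer {\bf Problem A}.

\begin{mythm}\label{thm-embed}
Given $\ell,d\ge1$, one can compute in time polynomial in $\ell+d$ a rational vector $\lambda$ satisfying \eqref{lam}, of length $n=O(\ell(\ell+d))$, and a rational affine map $\Phi$ in $k_*=O(\ell+d)$ variables, with the following property. For every generating function $f$ of degree at most $d$$:$
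\begin{itemize}
\item[{\rm (i)}] $\beta=\Phi(f_0,\ldots,f_{k_*-1})$ satisfies \eqref{bet}$;$
\item[{\rm (ii)}] $f$ has a representation of order $\ell$ if and only if {\bf (P1)} is solvable for $(\lambda,\beta)$.
\end{itemize}
\end{mythm}

\begin{myrmk}
{\rm The poles of $f$ are arbitrary, and $\ell$ may exceed $d$. Neither the poles nor the unknown additional eigenvalues enter the construction. A representation of $f$ is read off from any solution $A$: keep the states with zero diagonal entry that lie on a route within these states, take a diagonal block of the cube of this principal submatrix, and rescale.}\hfill$\Box$
\end{myrmk}

\noindent{\it Proof} {\bf of Theorem \ref{thm-embed}:} Take $a=0$, $b=1$, $m=3\ell$, $k_*=\max\{\ell+d,K_0\}$ and $K=3k_*+1$. Let $\Phi$ send $(f_0,\ldots,f_{k_*-1})$ to $\beta(h)$, with $h$ as in Lemma \ref{lem-slow}. This $h$ is admissible, so (i) follows from \eqref{nonzero}. Since $h_{K-1}=0$, (ii) follows from Lemma \ref{lem-slow} and Propositions \ref{prop-in}--\ref{prop-out}. \hfill$\Box$

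\section{The Solvability Region}\label{region}

By a {\it system} $\Sigma(y)$ with parameter $y\in\R^d$ we mean finitely many constraints on $x\in[0,1]^D$, of three kinds: the equations $x_t=y_t$ $(1\le t\le d)$, linear inequalities with constant coefficients, and equations $x_ix_j=x_k$. By copying variables we may assume that $i,j,k$ are distinct.

We first turn a system into bounds on inner products. Fixing the coordinates by mutually orthogonal nonnegative vectors is a device also used in \cite{Ma}.

\begin{mylem}\label{lem-gram}
Given $\Sigma$, put $r=2(D+3)$. There is a symmetric $\nu$-by-$\nu$ matrix $\gamma(y)$, affine and injective in $y$, with $\|\gamma(y)\|\le1$ on $[0,1]^d$, such that the following holds for all $y\in\R^d$. The solutions of $\Sigma(y)$ are exactly the vectors with $x_t=r\langle u_t,u_{r+1}\rangle-1$ $(1\le t\le D)$, where $u_1,\ldots,u_\nu\in\R^r$ are probability vectors satisfying
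\begin{equation}\label{gram}
\langle u_i,u_j\rangle\le\gamma_{ij}(y)\qquad(1\le i,j\le\nu).
\end{equation}
For a rational system the construction takes polynomial time.
\end{mylem}

\noindent{\it Proof}: Unspecified bounds are set to $1$. Constant bounds may be truncated to $[-1,1]$, since the inner products lie in $[0,1]$.

Put $\gamma_{ij}=0$ for distinct $i,j\le r$. After permuting the coordinates, this forces $u_t=e_t$ for $t\le r$. A new vector $u$ can then be fixed at any probability vector $v$ by the bounds $\langle u,u_t\rangle\le v_t$. Any linear inequality on a probability vector $u'$ can be written as $\langle u',v\rangle\le\theta$ with $v$ a probability vector, by adding a multiple of $\one$ to its coefficients and scaling. So each further vector can be confined to any polytope.

For $X\in[-1,1]^{D+3}$ put $U(X)=(\one+X,\one-X)/r$. Then
\[
\langle U(X),U(Y)\rangle=1/r+2\langle X,Y\rangle/r^2 .
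\]
Confine $u_{r+1}$ to the vectors $U(X)$ with $X=(x,1,0,0)$, where $x\in[0,1]^D$ satisfies the linear inequalities. Impose $x_t=y_t$ by setting $\gamma_{t,r+1}=(1+y_t)/r$ and $\gamma_{t+r/2,\,r+1}=(1-y_t)/r$.

For each equation $x_ix_j=x_k$ and each sign $\sigma=\pm1$, add vectors $U(Y)$ and $U(Z)$ confined to the segments
\begin{align*}
Y&=\sigma(e_k-\xi e_j)+\xi e_{D+2}+e_{D+3},&&0\le\xi\le1,\\
Z&=\sigma(\zeta e_{D+1}-e_i+e_{D+2}-\zeta e_{D+3}),&&0\le\zeta\le1 .
\end{align*}
Bound the three inner products among $U(X),U(Y),U(Z)$ by $1/r$. These bounds say
\[
\sigma(x_k-\xi x_j)\le0,\qquad\sigma(\xi-\zeta)\le0,\qquad\sigma(\zeta-x_i)\le0 .
\]
They imply $\sigma x_k\le\sigma x_ix_j$, and conversely that inequality lets us take $\xi=\zeta=x_i$. The two signs together give $x_ix_j=x_k$. \hfill$\Box$\\

Next we encode \eqref{gram} in the first terms of a triple. As in \cite{ZL}, initial zeros force a Hessenberg form, and cycle lengths with distinct pairwise sums separate the quadratic terms. For $0\le i\le\nu$ put
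\[
L_i=L-i-(2\nu+1)i^2,\qquad\mbox{where }L=4\big(\nu+(2\nu+1)\nu^2+K_0\big).
\]
The sum $L_i+L_j$ determines $i+j$ and $i^2+j^2$, hence $\{i,j\}$. Moreover $2L_\nu>L$ and $3L_\nu>2L+1$. Set $m=rL$ and $K=m+2L+1$.

Let $W_0=\gamma_{00}=r$, and $W_i=\gamma_{0i}=\gamma_{i0}=1$ for $i\ge1$. With $\delta_{ij}$ the Kronecker symbol, define $h(\gamma)\in\R^K$ by
\begin{equation}\label{hgamma}
h_{m-1}=1,\qquad h_{m-1+L_i}=W_i,\qquad h_{m-1+L_i+L_j}=\frac{W_iW_j+\gamma_{ij}}{1+\delta_{ij}}
\end{equation}
for $0\le i\le j\le\nu$, all other entries being zero. In particular $h_{K-1}=0$.

\begin{mylem}\label{lem-hess}
{\rm (i)} If $h(\gamma)$ consists of the first terms of a triple of order at most $m$, then \eqref{gram} is solvable.

{\rm (ii)} If \eqref{gram} is solvable and its bounds are at most $1$, then $h(\gamma)$ consists of the first terms of a triple of order $m$ with entries in $[0,1]$.
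\end{mylem}

\noindent{\it Proof}: (i) A shortest route has $m-1$ steps and repeats no state, so it visits all the states. Number them along it. Any other positive input or output, or any positive entry above the superdiagonal, would give a shorter route. Hence the shortest route is unique, and a diagonal similarity turns the triple into $(e_1,B,e_m)$ with $B$ unit Hessenberg.

For an interval of states $E=[v,v']$, put $w_E=b_{v'v}$. This is the weight of the cycle through $E$. A route is determined by its sequence of non-forward steps, and a step along $E$ adds $|E|$ to its length. A step along $E$ can be followed by one along $F$ exactly when $\min E\le\max F$. So intersecting intervals can be used in both orders, and disjoint intervals in exactly one.

By the zeros of $h(\gamma)$, an interval with positive weight and at most $2L+1$ states has $L_i$ or $L_i+L_j$ states. Since $3L_\nu>2L+1$, a route with fewer than $K$ steps has at most two non-forward steps. Therefore the intervals with $L_i$ states have total weight $W_i$, and
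\begin{equation}\label{second}
h_{m-1+L_i+L_j}=\frac{W_iW_j+\Gamma_{ij}}{1+\delta_{ij}}+\sum_{|E|=L_i+L_j}w_E,
\qquad
\Gamma_{ij}=\sum_{\substack{|E|=L_i,\ |F|=L_j\\ E\cap F\ne\emptyset}}w_Ew_F .
\end{equation}
Comparing with \eqref{hgamma} gives $\Gamma_{ij}\le\gamma_{ij}$.

Let $o(v)$ be the total weight of the intervals with $L$ states that contain $v$. A residue class modulo $L$ has $r$ states and meets each such interval exactly once. Summing over the class, we get $\sum o(v)=r$ and $\sum o(v)^2\le\Gamma_{00}\le r$. Hence $o(v)=1$ for every $v$. Proceeding from state $1$, we see that the $r$ blocks $[(t-1)L+1,tL]$ have weight one, and all other intervals with $L$ states have weight zero.

For $i\ge1$, the inequality $\Gamma_{0i}\le1=W_i$ now forces every interval with $L_i$ states and positive weight to lie inside one block. Two such intervals in the same block intersect, because $2L_\nu>L$. Let the $t$th entry of $u_i$ be the total weight of the intervals with $L_i$ states in block $t$. Then $u_i$ is a probability vector and $\langle u_i,u_j\rangle=\Gamma_{ij}\le\gamma_{ij}$.

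(ii) Give each block weight one. For $i\ge1$, give the interval formed by the first $L_i$ states of block $t$ the weight $(u_i)_t$. For $1\le i\le j$, give $[1,L_i+L_j]$ the weight $(\gamma_{ij}-\langle u_i,u_j\rangle)/(1+\delta_{ij})$. The count leading to \eqref{second} shows that $(e_1,B,e_m)$ has the required terms. \hfill$\Box$\\

Take $a=0$, $b=1$, and write $\beta[y]=\beta(h(\gamma(y)))$. This map is affine and injective. For $y\in[0,1]^d$ the vector $h(\gamma(y))$ is admissible, so $\beta[y]$ satisfies \eqref{bet}. Lemmas \ref{lem-gram}--\ref{lem-hess} and Propositions \ref{prop-in}--\ref{prop-out} give, for all $y\in\R^d$,
\begin{equation}\label{key}
\beta[y]\in{\cal B}(\lambda)\quad\Longleftrightarrow\quad\Sigma(y)\mbox{ is solvable}.
\end{equation}
This leads to the answer to {\bf Problem B}.

\begin{mythm}\label{thm-section}
A set $S\subseteq\R^d$ is the inverse image of ${\cal B}(\lambda)$ under an injective affine map, for some $n$ and some $\lambda$ satisfying \eqref{lam}, if and only if $S$ is compact and semialgebraic.
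\end{mythm}

\begin{myrmk}
{\rm The section is an affine copy of $S$, and no projection is involved. Taking $S=\{0,1\}$ gives two distributions of order $n$ with the same $n$ distinct positive poles, none of whose proper mixtures has a representation of order $n$. So no criterion linear in $\beta$, such as that of \cite{BFAD}, exists for general $n$.}\hfill$\Box$
\end{myrmk}

\noindent{\it Proof} {\bf of Theorem \ref{thm-section}:} Necessity holds because ${\cal B}(\lambda)$ is compact and semialgebraic. For sufficiency we may assume $S\subseteq[0,1]^d$. Every closed semialgebraic set is a finite union $\bigcup_i\bigcap_j\{F_{ij}\ge0\}$ with polynomials $F_{ij}$ (Theorem 2.7.2 in \cite{BCR}). Scale them so that $|F_{ij}|\le1$ on $[0,1]^d$. A point $y$ of the cube lies in $S$ exactly when
\[
\prod_i\sum_j\big(F_{ij}(y)-x_{ij}\big)^2=0
\]
for some $x_{ij}\in[0,1]$. Introduce a variable for each monomial, one multiplication at a time. All these variables lie in $[0,1]$, and the equation becomes linear. The result is a system that is solvable exactly for $y\in S$. Apply \eqref{key}. \hfill$\Box$

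\section{Computational Consequences}\label{computation}

A continuous-time representation of order $n$ consists of a probability vector $\alpha$ and an $n$-by-$n$ matrix $Q$ with nonnegative off-diagonal entries and $Q\one^\top\le0$. Its survival function is $\alpha e^{tQ}\one^\top$.

\begin{mythm}\label{thm-hard}
Fix rationals $0\le a<b\le1$. For rational $\lambda,\beta$ satisfying \eqref{lam}--\eqref{bet} with every $\lambda_i\in(a,b)$, each of the following questions is $\ER$-complete$:$
\begin{itemize}
\item[{\rm (i)}] whether {\bf (P1)} is solvable$;$
\item[{\rm (ii)}] whether $\sum_i\beta_ie^{-(1-\lambda_i)t}$ is the survival function of a continuous-time representation of order $n$.
\end{itemize}
Both remain $\ER$-hard when a representation of order $2n$ is known to exist.
\end{mythm}

\noindent{\it Proof}: Put $A=I+Q$. By Lemma \ref{lem-equiv}, question (ii) is {\bf (P1)} without the sign constraints on the diagonal of $A$. So both questions belong to $\ER$.

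We use the following result of \cite{ZL} (Theorem 1, with the instances of Lemmas 5--7). It is $\ER$-hard to decide, for a monic rational polynomial $\varphi$ of degree $\ell$ such that some triple realizes $1/\varphi$, whether a triple of order $\ell$ does. Adding dummy variables to the input of that reduction makes $\ell$ exceed any fixed constant. Replacing $\varphi(z)$ by $R^{-\ell}\varphi(Rz)$ for a large rational $R$, we may also assume that its roots have modulus at most $1/2$.

Then $f(z)=\varphi(1)/\varphi(1/z)$ is a generating function of degree $\ell$, with $f_k=0$ for $k<\ell-1$ and $f_{\ell-1}=\varphi(1)\ge2^{-\ell}$. By Lemma \ref{lem-norm}, the question is whether $f$ has a representation of order $\ell$. Take $m=3\ell$ and $K=m^3+1$, take $h$ from Lemma \ref{lem-slow}, and output $(\lambda,\beta(h))$.

If $f$ has a representation of order $\ell$, Proposition \ref{prop-in}(i) gives a positive answer to (i), and hence to (ii). Conversely, suppose that (ii) has a positive answer. {\bf Claim A} in the Appendix shows that $A\ge aI$. Since $h_{K-1}=0$, Proposition \ref{prop-out} and Lemma \ref{lem-slow} then give a representation of $f$ of order $\ell$. The last assertion follows from Proposition \ref{prop-in}(ii), again with $Q=A-I$. \hfill$\Box$

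\begin{myrmk}
{\rm For $(a,b)=(0,1)$, the hardness of (i) also follows from \eqref{key}, without using \cite{ZL}. Indeed, solving equations $x=1$, $x+x'=x''$ and $xx'=1$ over $[1/2,2]$ is $\ER$-hard \cite{AAM}, and halving the variables gives a system with $d=0$.}\hfill$\Box$
\end{myrmk}

Finally we consider the problem {\bf (OP)} of \cite{LYZ}. It minimizes
\[
{\cal L}(A,P)=\|PA-\diag(\lambda)P\|_F^2
\]
under the last four constraints of {\bf (P1)}, where $\|\cdot\|_F$ is the Frobenius norm. The {\bf AM} method starts from a feasible $A_0$ and minimizes exactly over $P$ and over $A$ in turn.

\begin{mythm}\label{thm-op}
For every sufficiently large $k$ there are rational instances satisfying \eqref{lam}--\eqref{bet} as follows$:$
\begin{itemize}
\item[{\rm (i)}] an instance of bit length $k^{O(1)}$ for which {\bf (P1)} is unsolvable and the optimal value of {\bf (OP)} lies in $(0,2^{-2^k}];$
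\item[{\rm (ii)}] for each $\Delta>0$, an instance with $n=k^{O(1)}$ for which {\bf (P1)} is solvable and {\bf (OP)} has $2^k-1$ local minimizers with values in $(0,\Delta)$, no two related by relabelling the states. For a nonempty relatively open set of feasible $A_0$, the objective values of {\bf AM} have a positive limit.
\end{itemize}
\end{mythm}

\noindent{\it Proof}: Consider a rational system with one parameter $y\in[0,1]$, and let ${\cal F}(y)$ be the feasible set of {\bf (OP)} for $\beta[y]$. Below, $C_n$ denotes various numbers bounded by $2^{n^{O(1)}}$. By \eqref{H}--\eqref{nonzero}, $C_n^{-1}\le|\beta_i[y]|\le C_n$, and $\beta[y]$ is $C_n$-Lipschitz in $y$. We make two observations.

First, let $(A,P)\in{\cal F}(y)$, $\Lambda=\diag(\lambda)$ and $E=PA-\Lambda P$. The identity $PA^j-\Lambda^jP=\sum_{l<j}\Lambda^lEA^{j-1-l}$ gives
\[
\big\|\beta[y]P\phi_i(A)-\beta_i[y]P_{(i)}\big\|\le C_n\|E\| .
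\]
Since $\beta[y]P$ is a probability vector, we obtain a variant of Proposition 3 of \cite{LYZ}:
\begin{equation}\label{Pbound}
\|P\|\le C_n\big(1+{\cal L}(A,P)^{1/2}\big).
\end{equation}
In particular, the optimal value of {\bf (OP)} is attained.

Second, let $(A,P)$ solve {\bf (P1)} for $\beta[y']$, and put $v=(\beta[y']-\beta[y])P$. Then $v\one^\top=0$ and $\beta[y](P+\one^\top v)=\beta[y']P$. Hence
\begin{equation}\label{move}
(A,P+\one^\top v)\in{\cal F}(y),\qquad{\cal L}(A,P+\one^\top v)\le C_n|y-y'|^2 .
\end{equation}

(i) Let $\Sigma(y)$ square the number $1/2$ repeatedly, $k$ times, and equate the result to $y$. It is solvable only for $y'=2^{-2^k}$. Take the instance $\beta[0]$. Its optimal value is positive by \eqref{key} and \eqref{Pbound}. By \eqref{move}, it is at most $C_n2^{-2^{k+1}}\le2^{-2^k}$.

(ii) Let $\Sigma(y)$ impose $\xi_j^2=\xi_j$ and $y\xi_j=0$ on variables $\xi_1,\ldots,\xi_k$. For $y=0$ every $\xi\in\{0,1\}^k$ is possible, and for $y>0$ only $\xi=0$ is. By \eqref{Pbound}, the set
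\[
{\cal K}=\{(y,A,P):\ y\in[0,1],\ (A,P)\in{\cal F}(y),\ {\cal L}(A,P)\le1\}
\]
is compact. Let ${\cal Z}$ be its subset on which ${\cal L}=0$.

Proposition \ref{prop-out} and Lemmas \ref{lem-gram}--\ref{lem-hess} assign a vector $\xi$ to each point of ${\cal Z}$. This assignment is invariant under relabelling. It is also continuous: the unique shortest route persists under small perturbations, and given that route, $\xi$ is a polynomial in the entries of $A$. Applied to the matrix constructed from a solution of $\Sigma(y)$, it returns the same $\xi$, because cycle weights are invariant under diagonal similarity. Thus ${\cal Z}$ splits into $2^k$ disjoint compact sets ${\cal Z}_\xi$. Each contains a point with $y=0$, and only ${\cal Z}_0$ contains points with $y>0$.

Choose disjoint open neighbourhoods of these sets, invariant under relabelling. By compactness, after decreasing $\Delta<1$, they cover all points of ${\cal K}$ with ${\cal L}\le\Delta$. By \eqref{move}, for a small rational $y>0$ each neighbourhood contains a point with this $y$ and with ${\cal L}<\Delta$. So $\{(A,P)\in{\cal F}(y):{\cal L}\le\Delta\}$ splits into $2^k$ nonempty disjoint compact pieces. On each piece with $\xi\ne0$, the minimum of ${\cal L}$ lies in $(0,\Delta)$ and is attained at a local minimizer $(A_\xi,P_\xi)$ of {\bf (OP)}.

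Fix $\xi\ne0$, and start {\bf AM} from any feasible $A_0$ with ${\cal L}(A_0,P_\xi)<\Delta$. The function ${\cal L}$ is convex in each argument. Hence ${\cal L}\le\Delta$ along the polygonal path through $(A_\xi,P_\xi)$, $(A_0,P_\xi)$ and the successive iterates. This path stays in one piece, on which ${\cal L}$ is bounded away from zero. \hfill$\Box$

\section{Concluding Remarks}\label{conc}

We have shown that the SstIEP with distinct positive eigenvalues contains the discrete phase-type representation problem for arbitrary poles and arbitrary order. Such a spectrum is trivially realizable, so all the difficulty lies in the eigenvector constraints. The solvability regions have every compact semialgebraic set as an affine section, and deciding solvability is $\ER$-complete in both discrete and continuous time. No tolerance of polynomial bit length on the optimal value of {\bf (OP)} separates the solvable instances from the unsolvable ones.

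The eigenvalues in our construction have polynomial bit length, but they form two exponentially tight clusters. We do not know whether hardness persists when the gaps are at least $n^{-O(1)}$, for instance for equally spaced eigenvalues. Nor do we know the least $n$ for which ${\cal B}(\lambda)$ can fail to be convex.

\section{Appendix}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

We keep the notation of Section \ref{embedding}.\\[0.1in]
{\bf Claim A.} {\it Let $m$ be sufficiently large and $K=m^3+1$. Let $h\in[0,1]^K$ satisfy $h_k=0$ for $k<m-1$, $h_{m-1}\ge2^{-n}$ and $h_{m+1}=0$. Suppose that $A\in\R^{n\times n}$ has nonnegative off-diagonal entries, $A\one^\top\le\one^\top$, and \eqref{tail} holds for $\beta(h)$ and a probability vector $\alpha$. Then $A\ge aI$.}\\[0.1in]
We first show that the diagonal entries of $M=(A-aI)/\omega$ are close to $1$ off a shortest route and close to $0$ on it. We then use $h_{m+1}=0$ to show that the latter are exactly $0$.\\[0.1in]
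{\it Proof of} {\bf Claim A:} By Lemma \ref{lem-equiv}, $M$ has spectrum $\mu$. Define $c\ge0$ by \eqref{Mc}. The derivations of \eqref{terms} and \eqref{trace} did not use the signs of the diagonal entries. So, after multiplying $c$ by a positive constant,
\begin{equation}\label{A1}
\alpha M^kc^\top
\begin{cases}=0,&k<m-1\mbox{ or }k=m+1,\\ =1,&k=m-1,\\ \in[0,2^n\varepsilon],&m\le k<K.\end{cases}
\end{equation}
Also $M_{vv}>1-\sqrt{m+1}>-m$ for every $v$.

Put $\delta=n^{-5}$. By \eqref{mu}, $m$ of the $\mu_i$ lie in $(0,\delta)$ and the others lie in $(1-\delta,1+\delta)$. Hence
\[
W=(M+mI)/(m+1+\delta)
\]
is nonnegative, its eigenvalues lie in $(0,1)$, and $n-m$ of them exceed $1-\delta$. Scaling by the positive vector $(I-W)^{-1}\one^\top$ shows that $W$ is diagonally similar to a substochastic matrix. Therefore, for all $j$ and $v$,
\begin{equation}\label{A2}
(W^j)_{vv}\le1,\qquad(W^{j+1})_{vv}\le W_{vv}+1-(W^j)_{vv}.
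\end{equation}

By \eqref{A1}, the triple $(\alpha,W,c)$ has no route with fewer than $m-1$ steps, and its routes with $m-1$ steps have total weight $(m+1+\delta)^{1-m}\ge n^{-m}$. There are at most $n^m$ of them, so one has weight at least $n^{-2m}$. Let $V$ be the set of its $m$ distinct states. For $k\in\{K-2,K-1\}$, the binomial theorem and \eqref{A1} give
\[
\alpha W^kc^\top\le n^m\Big(\frac m{m+1}\Big)^k+2^n\varepsilon\le n^me^{-m^2/2}+2^n\varepsilon .
\]
Insert into the chosen route the closed walks of length $j=k-m+1$ at a state $v\in V$. As $n\le m^5$, we obtain for large $m$
\[
(W^j)_{vv}\le n^{2m}\,\alpha W^kc^\top\le n^{-5}\qquad(v\in V).
\]
On the other hand, $\tr(W^j)\ge(n-m)(1-\delta)^n\ge n-m-n^{-3}$. Thus, for two consecutive values of $j$,
\[
\sum_{v\notin V}\big(1-(W^j)_{vv}\big)\le2n^{-3}.
\]
By \eqref{A2}, $1-W_{vv}\le4n^{-3}$ for $v\notin V$, and so
\begin{equation}\label{A3}
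M_{vv}\ge1-n^{-2}\qquad(v\notin V).
\end{equation}
Since $\sum_vM_{vv}^2\le\tr(M^2)\le n-m+3n\delta$, it follows that $\sum_{v\in V}M_{vv}^2\le3/n$. Hence
\begin{equation}\label{A4}
\sum_{v\in V}|M_{vv}|\le\sqrt{3m/n}<1/2 .
\end{equation}

Now expand $\alpha M^{m+1}c^\top$ as a sum over sequences of states, and group the sequences by what remains after the waiting steps are removed. Only remaining sequences of positive weight contribute. They are routes of $(\alpha,W,c)$, so they have $m+1$, $m$ or $m-1$ steps. If $x_0,x_1,\ldots$ are the diagonal entries of $M$ along such a sequence, its weight is multiplied, respectively, by
\[
1,\qquad\sum_ix_i,\qquad\sum_{i\le j}x_ix_j=\frac12\Big(\sum_ix_i\Big)^2+\frac12\sum_ix_i^2 .
\]
A remaining sequence with $m$ steps repeats no state, since removing a cycle would leave a route with at most $m-2$ steps. It therefore visits a state outside $V$, and $\sum_ix_i>0$ by \eqref{A3}--\eqref{A4}.

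So every contribution is nonnegative, and by \eqref{A1} they sum to zero. The contribution of the chosen route vanishes only if $M_{vv}=0$ for all $v\in V$. Together with \eqref{A3}, this gives $M\ge0$, that is, $A\ge aI$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AAM} M. Abrahamsen, A. Adamaszek and T. Miltzow, The art gallery problem is $\ER$-complete, {\it J. ACM} 69 (2022), Article 4.
\bibitem{BF} L. Benvenuti and L. Farina, An example of how positivity may force realizations of `large' dimension, {\it Systems Control Lett.} 36 (1999), 261--266.
\bibitem{BFAD} L. Benvenuti, L. Farina, B. D. O. Anderson and F. De Bruyne, Minimal positive realizations of transfer functions with positive real poles, {\it IEEE Trans. Circuits Syst. I} 47 (2000), 1370--1377.
\bibitem{BHST} A. Bobbio, A. Horv\'ath, M. Scarpa and M. Telek, Acyclic discrete phase type distributions: properties and a parameter estimation algorithm, {\it Perform. Eval.} 54 (2003), 1--32.
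\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\it Real Algebraic Geometry}, Springer, 1998.
\bibitem{BC} A. Borobia and R. Canogar, The real nonnegative inverse eigenvalue problem is NP-hard, {\it Linear Algebra Appl.} 522 (2017), 127--139.
\bibitem{CM} C. Commault and S. Mocanu, Phase-type distributions and representations: some results and open problems for system theory, {\it Internat. J. Control} 76 (2003), 566--580.
\bibitem{Cu} A. Cumani, On the canonical representation of homogeneous Markov processes modelling failure-time distributions, {\it Microelectron. Reliab.} 22 (1982), 583--602.
\bibitem{LYZ} Y. Liu, D. Yao and H. Zhang, On substochastic inverse eigenvalue problems with the corresponding eigenvector constraints, arXiv:2409.09034, 2024.
\bibitem{LYZ2} Y. Liu, D. Yao and H. Zhang, A non-convex optimization approach of searching algebraic degree phase-type representations for general phase-type distributions, arXiv:2409.12673, 2024.
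\bibitem{ZL} Z. Liu, The complexity of minimal positive realization, arXiv:2610.27962, 2026.
\bibitem{LL} R. Loewy and D. London, A note on an inverse problem for nonnegative matrices, {\it Linear Multilinear Algebra} 6 (1978), 83--90.
\bibitem{Ma} A. Majumdar, Constrained nonnegative Gram feasibility is $\ER$-complete, arXiv:2603.19976, 2026.
\bibitem{NM} B. Nagy and M. Matolcsi, A lower bound on the dimension of positive realizations, {\it IEEE Trans. Circuits Syst. I} 50 (2003), 782--784.
\bibitem{SCM} M. Schaefer, J. Cardinal and T. Miltzow, The existential theory of the reals as a complexity class: a compendium, arXiv:2407.18006, 2024.
\end{thebibliography}

\end{document}
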